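# The Price of a Composite Null Hypothesis in Random Design Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether a binary regression function on $[0,1]^d$ lies in a Besov ball of smoothness $\beta_1$, against $L^2$-separated alternatives of smoothness $\beta_2<\beta_1$. The design density is unknown, is bounded above and below, and has Besov smoothness $\gamma\ge 0$. In the cases settled so far, the separation rate is the signal detection rate $n^{-2\beta_2/(4\beta_2+d)}$. We prove that this rate is attainable if and only if $\max(\beta_1,\gamma)\ge 2\beta_2d/(4\beta_2+d)$. Below this threshold the rate is polynomially slower. Up to a power of $\log n$, it equals $n^{-\max(\beta_1,\gamma)/d}e^{-\kappa\sqrt{\log n}}$ for an explicit $\kappa$, and it does not depend on the smoothness of the alternative.

---

Nonparametric methods for binary outcomes, such as those built on estimated propensity scores, usually rest on a smoothness assumption. One would like to check that assumption against the data, without also having to know how the covariates are distributed.

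Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)\in[0,1]^d\times\{0,1\}$, where
$$\mathbb P(y=1\mid \mathbf x)=f(\mathbf x),\qquad \mathbf x\sim g,$$
and both $f$ and the density $g$ are unknown. We wish to test whether $f\in B^{\beta_1}_{2,\infty}(M)$, against functions in $B^{\beta_2}_{2,\infty}(M)$ that are far from this ball in $L^2$.

For a null hypothesis consisting of one function, the classical separation rate is $n^{-2\beta_2/(4\beta_2+d)}$ (Ingster and Suslina, 2003; Ingster and Sapatinas, 2009). A series of papers has found that replacing the single function by a whole smoothness ball costs nothing. Bull and Nickl (2013) showed this for densities when $\beta_1\ge2\beta_2$. Carpentier (2015) showed it in Gaussian white noise for all $\beta_1>\beta_2$, and Gutzeit (2019) treated Sobolev ellipsoids. In the present model, Mukherjee and Sen (2018) reached the same conclusion when $g$ has smoothness $\gamma>2\beta_2$. Aronow and Lopatto (2026a) reached it for $\beta_1=2\beta_2$ with no smoothness of $g$. That case is all that adaptive confidence sets require, so these sets need no design smoothness at all.

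These results suggest that neither the size of the null hypothesis nor the roughness of the design affects the rate. We ask whether the two can matter *together*. They can, and we determine when and by how much.

(a) We find the minimax separation exponent for all $d,\beta_1,\beta_2,\gamma$, and hence a necessary and sufficient condition for the signal detection rate (Theorem 1.1 and Corollary 1.2).

(b) Where that rate fails, we also identify the subpolynomial factor $e^{-\kappa\sqrt{\log n}}$, including $\kappa$.

(c) The polynomial loss persists if the alternative must be far from a slightly larger ball (Theorem 1.3).

Several of our tools have a history. The duality between moment matching and polynomial approximation was used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Robins et al. (2008) correct for an unknown design by higher order U-statistics, and Kong and Valiant (2018) use polynomial approximation of an inverse covariance matrix. Rough designs are known to slow down variance estimation (Aronow and Lopatto, 2026b; see also Dobriban et al., 2026) and treatment effect estimation (Hou and Li, 2026). The first of these papers matches about $\sqrt{\log n}$ local moments, as we do.

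We also recall a preprint of Aronow, Kallus and Lopatto on scalar functionals under rough design, in which multiscale Chebyshev approximation of inverse Gram matrices produces a factor $e^{-\kappa\sqrt{\log n}}$. We cite it from memory, use none of its results, and claim no novelty for that device. Two ingredients are particular to our problem. One is a sparse prior under which $f$ can oscillate on a polynomially finer scale than $g$. The other is an expansion whose terms are controlled simultaneously at every wavelet level.

### Notation

We write $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the norm, inner product and distance in $L^2[0,1]^d$ with Lebesgue measure. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the problem and the wavelet basis. The relation $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

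### Organization

Section 1 states the results. Section 2 explains which features of the model produce them, and Section 3 lists what remains open. Section 4 contains the proofs, apart from two lemmas on U-statistics that are proved in the appendix.

## 1. Main Results

Let $B^\beta(M)=B^\beta_{2,\infty}(M)=\{h:\|h\|_\beta\le M\}$, with the wavelet norm of Section 4.1. Fix known parameters
$$0<\beta_2<\beta_1,\qquad \gamma\ge0,\qquad M>0,\qquad M'>\|1\|_\gamma,\qquad 0<B_L<1<B_U<\infty .$$
Let $\mathcal G_\gamma$ be the set of densities with $B_L\le g\le B_U$ and, if $\gamma>0$, $g\in B^\gamma(M')$. Thus $\gamma=0$ imposes no smoothness. The conditions on $M',B_L,B_U$ say that the uniform density satisfies the constraints strictly.

Over pairs $(f,g)$ with $0<f<1$ and $g\in\mathcal G_\gamma$, consider
$$H_0:\ f\in B^{\beta_1}(M)\qquad\text{vs.}\qquad H_1(\rho):\ f\in B^{\beta_2}(M),\ \ \operatorname{dist}\big(f,B^{\beta_1}(M)\big)\ge\rho .$$
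The risk of a possibly randomized test is the sum of its largest type I and largest type II error probabilities. For fixed $\alpha\in(0,1)$, let $\rho_n^*$ be the infimum of those $\rho$ for which some test has risk at most $\alpha$.

### 1.1. The separation rate

Put
$$r=\frac{2\beta_2}{4\beta_2+d},\qquad \sigma=\max(\beta_1,\gamma),\qquad s=\frac\sigma d,\qquad \theta=2-s\Big(4+\frac d{\beta_1}\Big),$$
$$\tau=\frac{\sqrt{B_U}-\sqrt{B_L}}{\sqrt{B_U}+\sqrt{B_L}},\qquad \lambda=\log\frac1\tau .$$
Since $r(4+d/\beta_2)=2$, we have $\theta>0$ whenever $s\le r$.

**Theorem 1.1.**

1. *If $s\ge r$, then $\rho_n^*\asymp n^{-r}$.*
2. *If $s<r$, then, with $\kappa=2\sqrt{s\theta\lambda}$,*
$$c\,n^{-s}e^{-\kappa\sqrt{\log n}}\ \le\ \rho_n^*\ \le\ (\log n)^{C}\,n^{-s}e^{-\kappa\sqrt{\log n}} .$$

**Corollary 1.2.** *The signal detection rate $n^{-r}$ is attainable if and only if*
$$\max(\beta_1,\gamma)\ \ge\ \frac{2\beta_2d}{4\beta_2+d}.$$
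*For given $\beta_1,\beta_2,\gamma$, it is attainable in every dimension if and only if $\beta_1\ge2\beta_2$ or $\gamma\ge2\beta_2$.*

The corollary is immediate, because the threshold increases to $2\beta_2$ as $d\to\infty$. So the condition $\gamma>2\beta_2$ of Mukherjee and Sen can be weakened in each dimension. However, the factor 2 cannot be lowered in a statement that covers all $d$ and all $\beta_1>\beta_2$.

**Remark 1.** The slow regime is nonempty exactly when $\beta_2<d/4$. For $d=20$, $\beta_2=1$ and $\beta_1=\gamma=5/4$, the exponent is $1/16$ instead of $1/12$. Within the slow regime, design smoothness $\gamma\le\beta_1$ changes neither the exponent nor $\kappa$. When $\gamma>\beta_1$, the exponent depends on the design alone.

**Remark 2.** The loss requires both a composite null and an unknown design. For a simple null, the rate $n^{-r}$ is attained over $\mathcal G_0$ by Lemmas 2.2 and 2.3 of Aronow and Lopatto (2026a). If $g\in\mathcal G_0$ is known, weighting by $1/g$ and applying Lemma 4.3 estimates the norm of the $l$th wavelet level of $f$ with expected error $C2^{ld/4}n^{-1/2}$. Summing over $2^l\le n^{2/(4\beta_2+d)}$ and using (4.1) again gives $n^{-r}$.

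### 1.2. Slack in the radius

The lower bound in part 2 of Theorem 1.1 comes from a more general statement.

**Theorem 1.3.** *Let $s<r$, and let $m=m_n\ge1$ be integers with $m=O(\sqrt{\log n})$. Put $M_m=(1+\tau^{m+1}/10)M$. There is $c>0$, independent of $m$, such that the minimax risk for testing $H_0$ against*
$$f\in B^{\beta_2}(M),\qquad \operatorname{dist}\big(f,B^{\beta_1}(M_m)\big)\ge c\,\tau^m n^{-s(1+\theta/m)}$$
*tends to one.*

For a large fixed $m$, this is a polynomial loss relative to $n^{-r}$, although the radius has been enlarged by a fixed factor.

## 2. Choice of Model and Smoothness Classes

This section is informal and is not used in the proofs.

Oscillations of $f$ on a scale finer than the typical spacing $n^{-1/d}$ of the design are visible only through close pairs of observations. Such pairs occur with intensity proportional to $g^2$, so they measure the energy of the oscillations weighted by $g^2$. For signal detection this is harmless, since the weight is bounded above and below. Testing membership in a ball requires comparing the unweighted energy with a positive number, so the weight must be removed. This becomes impossible when $g$ varies on a scale somewhat finer than $n^{-1/d}$.

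Besov smoothness is measured in $L^2$. A density in $B^\gamma(M')$ may therefore vary by a constant amount at scale $n^{-1/d}$, on a set of measure $n^{-2\gamma/d}$. A bounded oscillation of $f$ confined to this set has norm at most of order $n^{-\gamma/d}$. Under the null it also has norm at most of order $n^{-\beta_1/d}$. The smaller of the two is $n^{-s}$.

The upper bounds use only that $0\le y\le1$ and $\mathbb E(y\mid\mathbf x)=f(\mathbf x)$. The theorems therefore hold as well for the larger model of arbitrary responses in $[0,1]$.

## 3. Discussion

The slow regime lies inside the range $\beta_1<2\beta_2$, where Aronow and Lopatto (2026a) construct honest adaptive confidence sets over all of $\mathcal G_0$. A rough design thus leaves the size of confidence sets unchanged while polynomially slowing the test of smoothness.

We do not determine the power of $\log n$ in part 2 of Theorem 1.1. Our lower bound uses spatially sparse perturbations, which Hölder balls do not permit, and we make no claim for Hölder designs. Finally, the test uses the constants $B_L$ and $B_U$. Since they enter $\kappa$, the cost of not knowing them is a natural further question.

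## 4. Technical Details

### 4.1. Wavelets and Besov Spaces

Fix an integer $S>\sigma$. Take a tensor product basis of Cohen, Daubechies and Vial (1993), with coarsest level $J_0\ge 1$, that consists of $C^S$ functions and reproduces polynomials of degree less than $S$. For $l>J_0$, let $W_l$ be the span of the wavelets of level $l$. Let $W_{J_0}$ be the span of both the wavelets and the scaling functions of level $J_0$. Put $V_j=W_{J_0}\oplus\dots\oplus W_j$, and let $\Pi_l$ and $\Pi_{\le j}$ be the orthogonal projections onto $W_l$ and $V_j$.

Define $\|h\|_\beta=\sup_{l\ge J_0}2^{l\beta}\|\Pi_lh\|_2$. (A numerical subscript always denotes a Lebesgue norm.) Then
$$\operatorname{dist}\big(h,B^\beta(M)\big)^2=\sum_{l\ge J_0}\big(\|\Pi_lh\|_2-M2^{-l\beta}\big)_+^2. \tag{4.1}$$
Remark 3 covers the variant in which the coarsest term is added to the supremum.

We use the following standard facts (see Giné and Nickl, 2016, Chapter 4).

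- The space $V_j$ has an orthonormal basis $\{\phi_\nu:\nu\in\mathcal N_j\}$ of size $\asymp2^{jd}$.
- These functions, and the wavelets of level $j$, are bounded by $C2^{jd/2}$ and have supports of diameter at most $C2^{-j}$. A ball of radius $2^{-j}$ meets at most $C$ of the supports.
- We have $\|\Pi_{\le j}h\|_\infty\le C\|h\|_\infty$.
- For $h\in V_j$ we have $|h|_S\le C2^{jS}\|h\|_2$, where $|h|_S$ is the $L^2$ norm of the derivatives of order $S$.

For $0<\beta<S$ and $B_L\le g\le B_U$, we also have
$$\|h_1h_2\|_\beta\le C\big(\|h_1\|_\infty\|h_2\|_\beta+\|h_1\|_\beta\|h_2\|_\infty\big),\qquad \|1/g\|_\beta\le C\|g\|_\beta. \tag{4.2}$$
On $\mathbb R^d$ these are the product and composition rules for $B^\beta_{2,\infty}\cap L^\infty$ (Bahouri, Chemin and Danchin, 2011, Corollary 2.86 and Theorem 2.87). They pass to the cube through an extension operator that is bounded in both norms.

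For $\nu\in\mathcal N_j$, choose a cube $Q_\nu\subset[0,1]^d$ of side at most $C2^{-j}$ that is a union of dyadic cubes of side $2^{-j}$. We require it to contain every support $\operatorname{supp}\phi_{\nu'}$, $\nu'\in\mathcal N_j$, that meets $\operatorname{supp}\phi_\nu$. These cubes have bounded overlap. Define the seminorm
$$\omega_j(h)=\Big(\sum_{\nu\in\mathcal N_j}\inf_{\deg P<S}\|h-P\|^2_{L^2(Q_\nu)}\Big)^{1/2}.$$

**Lemma 4.1.** *For $0<\beta<S$,*
$$\|h-\Pi_{\le j}h\|_2\le\omega_j(h)\le C\min\big\{\|h\|_2,\ 2^{-jS}|h|_S,\ 2^{-j\beta}\|h\|_\beta\big\}.$$

*Proof.* If $\deg P<S$, then $h-\Pi_{\le j}h=(I-\Pi_{\le j})\big((h-P)1_{Q_\nu}\big)$ on $\operatorname{supp}\phi_\nu$. These supports cover the cube, which gives the first inequality. The first two bounds on $\omega_j$ follow from bounded overlap and the Bramble–Hilbert lemma. They imply $\omega_j(\Pi_lh)\le C\min(1,2^{(l-j)S})2^{-l\beta}\|h\|_\beta$, and summing over $l$ gives the third. ∎

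Let $e_\nu$ be a vector of polynomials forming an orthonormal basis of the polynomials of degree less than $S$, for the uniform probability measure on $Q_\nu$. Then $|e_\nu|\le C$ on $Q_\nu$. The $g$-weighted least squares fit to a bounded function $v$ on $Q_\nu$ is
$$P_\nu v=e_\nu^\top G_\nu^{-1}b_\nu,\qquad G_\nu=\frac1{|Q_\nu|}\int_{Q_\nu}e_\nu e_\nu^\top g,\qquad b_\nu=\frac1{|Q_\nu|}\int_{Q_\nu}e_\nu\,vg .$$
The spectrum of $G_\nu$ lies in $[B_L,B_U]$. Hence $|P_\nu v|\le C\|v\|_\infty$ on $Q_\nu$, and
$$\omega_j(v)^2\le\sum_{\nu\in\mathcal N_j}\|v-P_\nu v\|^2_{L^2(Q_\nu)}\le\frac{B_U}{B_L}\,\omega_j(v)^2. \tag{4.3}$$

### 4.2. Proof of the Upper Bounds in Theorem 1.1

Draw two independent Poisson variables of mean $n_0=n/4$, and form two disjoint subsamples of these sizes. This fails with probability at most $e^{-cn}$. We may therefore assume that we observe two independent Poisson samples.

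A *local moment* at $\nu\in\mathcal N_j$ is a number $\mathbb EZ(\mathbf x,y)$, where $Z$ is known, $|Z|\le C2^{jd}$, and $Z=0$ when $\mathbf x$ is farther than $C2^{-j}$ from $Q_\nu$. The entries of $G_\nu$ are local moments. The entries of $b_\nu$ are local moments if $v=f$, and known constants if $v=1/g$.

A family of functions $(a_\nu)_{\nu\in\mathcal N_j}$ has *type $(j,k)$* if each $a_\nu$ is a sum of at most $C$ terms $R(\mu)\chi u$, where

- $u$ is one of $1$, $g$, $fg$;
- $\chi$ is a known function, supported in $Q_\nu$ and bounded by $C$;
- $\mu$ is a vector of at most $C$ local moments at $\nu$;
- $R$ is a known polynomial of degree at most $k$, bounded by $C$ on the complex polydisc of radius $c$ about $\mu$.

The constants here do not depend on $j$ or $k$. The next two lemmas are proved in the appendix.

**Lemma 4.2.** *For a family of type $(j,k)$, one Poisson sample yields unbiased estimators $\hat a_\nu(h)$ of $\langle a_\nu,h\rangle$, linear in the bounded function $h$, such that*
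$$\operatorname{Var}\sum_\nu\hat a_\nu(h_\nu)\le\frac{C(k+1)^2}{n}\max\Big\{1,\frac{C(k+1)2^{jd}}n\Big\}^k\ \sum_\nu\|h_\nu\|^2_{L^2(Q_\nu)} .$$

**Lemma 4.3.** *Let $\hat a,\hat a'$ be independent random vectors in an $N$-dimensional Euclidean space, with means $a,a'$ and covariances at most $\mathsf vI,\mathsf v'I$. Then*
$$\operatorname{Var}\langle\hat a,\hat a'\rangle\le\mathsf v|a'|^2+\mathsf v'|a|^2+N\mathsf v\mathsf v'.$$
*If $a=a'$ and $\mathsf v=\mathsf v'$, then $\mathbb E\big|\langle\hat a,\hat a'\rangle_+^{1/2}-|a|\big|\le3N^{1/4}\mathsf v^{1/2}$.*

Write $\mathcal L=\log n$. With a constant $C_0\ge0$ to be chosen later, put
$$\rho=\begin{cases}n^{-r},&s\ge r,\\ \mathcal L^{C_0}n^{-s}e^{-\kappa\sqrt{\mathcal L}},&s<r.\end{cases}$$
Let $j_1\le j_2$ be the smallest integers with $2^{-j_1\beta_1}\le\rho$ and $2^{-j_2\beta_2}\le n^{-r}$. Let $\mathcal F(A)$ be the set of functions $0\le f\le1$ that can be written as
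$$f=f_1+f_2,\qquad \|f_1\|_{\beta_1}+\|f_1\|_\infty\le A,\qquad\|f_2\|_2\le A\rho .$$

The test has two stages. The first screens out functions that violate the null by a large factor. The second estimates the distance to the null for the remaining functions. Both of the following lemmas hold uniformly over $g\in\mathcal G_\gamma$.

**Lemma 4.4.** *There are a constant $A\ge M+1$ and a test $\Psi_0$ that rejects with probability at most $\alpha/8$ under $H_0$, and with probability at least $1-\alpha/8$ when $f\in B^{\beta_2}(M)\setminus\mathcal F(A)$.*

**Lemma 4.5.** *For a suitable $C_0$, depending only on $d$ and the basis, there is a statistic $\hat D$ such that, for every fixed $A$,*
$$\sup_{f\in\mathcal F(A)}\mathbb E\big|\hat D-\operatorname{dist}(f,B^{\beta_1}(M))\big|\le C_A\,\rho .$$

Given these lemmas, reject when $\Psi_0$ rejects or $\hat D>8C_A\rho/\alpha$. Every null function belongs to $\mathcal F(A)$, so Markov's inequality bounds the type I error by $\alpha/4$. Under $H_1(17C_A\rho/\alpha)$, the type II error is at most $\alpha/8$, by Lemma 4.4 if $f\notin\mathcal F(A)$ and by Lemma 4.5 otherwise. This proves both upper bounds.

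#### 4.2.1. Proof of Lemma 4.4

For $J_0\le j\le j_1$, we construct a vector $a_j$, in a space of dimension at most $C2^{j_2d}$, with three properties.

(i) Under $H_0$, $|a_j|\le C2^{-j\beta_1}$.

(ii) If $f\in B^{\beta_2}(M)$ and $|a_j|\le A'2^{-j\beta_1}$ for all $j\le j_1$, then $f\in\mathcal F(C(A'+1))$.

(iii) One Poisson sample gives an unbiased estimator of $a_j$ with covariance at most $Cn^{-1}(\rho n^r)^2I$.

These properties suffice. Since $2^{j_2d/4}n^{-1/2}\asymp n^{-r}$, Lemma 4.3 gives statistics $T_j$ with $\mathbb E|T_j-|a_j||\le C\rho$. Therefore
$$\mathbb P\big(|T_j-|a_j||>A_12^{-j\beta_1}\text{ for some }j\le j_1\big)\le\frac{C}{A_1}\sum_{j\le j_1}\rho\,2^{j\beta_1}\le\frac C{A_1}.$$
Take $A_1$ large, and let $\Psi_0$ reject if $T_j>2A_12^{-j\beta_1}$ for some $j\le j_1$. The lemma follows from (i), and from (ii) with $A'=3A_1$.

*The case $\gamma\ge\beta_1$.* Let $u=fg$ and $a_j=(\Pi_{\le j_2}-\Pi_{\le j})u$. Property (i) follows from (4.2). Property (iii) holds because $n_0^{-1}\sum_i y_ih(\mathbf x_i)$ has mean $\langle u,h\rangle$ and variance at most $B_U\|h\|_2^2/n_0$.

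For (ii), the product rule gives $\|u\|_{\beta_2}\le C$, so $\|u-\Pi_{\le j_2}u\|_2\le C\rho$. Thus $u_1=\Pi_{\le j_1}u$ satisfies
$$\|u_1\|_{\beta_1}+\|u_1\|_\infty\le C(A'+1),\qquad\|u-u_1\|_2\le C(A'+1)\rho .$$
By (4.2), we may take $f_1=u_1/g$ and $f_2=(u-u_1)/g$.

*The case $\gamma<\beta_1$.* Let $\Gamma$ be the orthogonal projection onto functions that are polynomials of degree less than $S$ on each dyadic cube of side $2^{-j_2}$. Put $z_\nu=(f-P_\nu f)1_{Q_\nu}$ and
$$a_j=\big(\det(G_\nu)\,\Gamma(gz_\nu)\big)_{\nu\in\mathcal N_j}.$$
The $\nu$th component is supported in $Q_\nu$, so the total dimension is at most $C2^{j_2d}$. Property (i) follows from (4.3) and Lemma 4.1.

For (ii), we use the coercivity argument of Aronow and Lopatto (2026a). Since $\langle\Gamma(g\Gamma z),\Gamma z\rangle\ge B_L\|\Gamma z\|_2^2$, we have
$$\|\Gamma(gz)\|_2\ge B_L\|z\|_2-2B_U\|z-\Gamma z\|_2 .$$
Moreover $z_\nu-\Gamma z_\nu=(f-\Gamma f)1_{Q_\nu}$ and $\|f-\Gamma f\|_2\le\omega_{j_2}(f)\le C\rho$. Hence
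$$\omega_j(f)\le C(|a_j|+\rho)\le C(A'+1)2^{-j\beta_1}\qquad(j\le j_1).$$
By Lemma 4.1, we may take $f_1=\Pi_{\le j_1}f$.

For (iii), note that
$$\det(G_\nu)\,gz_\nu=\big(\det(G_\nu)\,fg-g\,e_\nu^\top\operatorname{adj}(G_\nu)b_\nu\big)1_{Q_\nu}.$$
This family has type $(j,p_0)$, where $p_0$ is the size of $G_\nu$. Lemma 4.2 bounds the covariance by $Cn^{-1}(1+2^{j_1d}/n)^{p_0}I$. In the present case $2^{j_1d}\asymp\rho^{-1/s}$. If $s\ge r$, the last factor is bounded. If $s<r$, it is $n^{o(1)}$, while $\rho n^r$ grows polynomially. ∎

#### 4.2.2. An expansion of the regression function

The proof of Lemma 4.5 rests on the following expansion. From here to the end of Section 4.2, the constants $C$ may depend on $A$.

**Lemma 4.6.** *There is an integer $p$, depending only on $d$ and the basis, with the following property. Put $\epsilon_k=(k+1)^{2p}\tau^k$. For $f\in\mathcal F(A)$ and $g\in\mathcal G_\gamma$, there are functions $F_{jk}$, with $J_0\le j\le j_1$ and $k\ge0$, such that:*

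1. *the series $\tilde f=\sum_{j,k}F_{jk}$ converges absolutely in $L^2$, and $\|\tilde f-f\|_2\le C\rho$;*
2. *$\|\Pi_lF_{jk}\|_2\le C\epsilon_k\min(2^{-l\beta_1},2^{-j\sigma})$ for all $l\le j_1$;*
3. *$F_{jk}$ is the sum over $\nu$ of a family of type $(j,k+p)$.*

*Proof. Step 1: the reciprocal of a determinant.* Let $\bar B=(\sqrt{B_U}+\sqrt{B_L})^2/4$, so that $B_L=\bar B(1-\tau)^2$ and $B_U=\bar B(1+\tau)^2$. For a square matrix $G$ of size at most $p$, define $H_k(G)$ by
$$\frac1{\det\big(zG+\bar B(1-z)(1-\tau^2z)I\big)}=\sum_{k\ge0}H_k(G)z^k. \tag{4.4}$$
The determinant has a nonzero constant term that does not involve $G$, and its coefficient of $z^i$ has degree at most $i$ in $G$. So $H_k$ is a polynomial of degree at most $k$ in the entries of $G$.

Suppose that $G$ is symmetric with spectrum in $[B_L,B_U]$. Each eigenvalue has the form $\bar B(1+\tau^2-2\tau\cos\vartheta)$, and contributes the factor $\bar B(1-\tau ze^{i\vartheta})(1-\tau ze^{-i\vartheta})$ to the determinant. Multiplying geometric series gives
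$$|H_k(G)|\le C\epsilon_k,\qquad\sum_kH_k(G)=1/\det G. \tag{4.5}$$
For $|z|\le1$, the determinant in (4.4) is bounded away from zero. This remains true when the entries of $G$ undergo complex perturbations of a small fixed size. By Cauchy's estimate, $|H_k|\le C$ on that polydisc, uniformly in $k$.

*Step 2: telescoping.* Set
$$(v,u)=\begin{cases}(f,\ 1),&\gamma<\beta_1,\\(1/g,\ fg),&\gamma\ge\beta_1.\end{cases}$$
In both cases $f=uv$. Also $\omega_j(v)\le C2^{-j\sigma}$ for $j\le j_1$. This follows from Lemma 4.1, together with $f\in\mathcal F(A)$ in the first case and (4.2) in the second.

Define $v_j=\sum_{\nu\in\mathcal N_j}\langle P_\nu v,\phi_\nu\rangle\phi_\nu$ and $v_{J_0-1}=0$. By (4.3), $\|v_j-\Pi_{\le j}v\|_2\le C\omega_j(v)$. Hence, for $J_0\le j\le j_1$,
$$\|v-v_j\|_2+\|v_j-v_{j-1}\|_2\le C2^{-j\sigma}. \tag{4.6}$$
Write $v_j-v_{j-1}=\sum_{\nu\in\mathcal N_j}c_\nu\phi_\nu$, where
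$$c_\nu=\langle P_\nu v,\phi_\nu\rangle-\sum_{\nu'\in\mathcal N_{j-1}}\langle P_{\nu'}v,\phi_{\nu'}\rangle\langle\phi_{\nu'},\phi_\nu\rangle .$$
The sum is empty for $j=J_0$. Only boundedly many $\nu'$ have $\langle\phi_{\nu'},\phi_\nu\rangle\neq0$, and $|c_\nu|\le C2^{-jd/2}$.

Let $\mathbf G_\nu$ be the block diagonal matrix formed from $G_\nu$ and these $G_{\nu'}$. Let $p$ be a uniform bound on its size. By Cramer's rule, $2^{jd/2}c_\nu\det\mathbf G_\nu$ is a polynomial of degree at most $p$ in local moments at $\nu$, with known bounded coefficients. Put
$$v_{jk}=\sum_{\nu\in\mathcal N_j}c_\nu\det(\mathbf G_\nu)H_k(\mathbf G_\nu)\,\phi_\nu,\qquad F_{jk}=uv_{jk}.$$
Assertion 3 follows from Step 1, with $\chi=2^{-jd/2}\phi_\nu$.

*Step 3: bounds.* By (4.5) and (4.6),
$$\sum_kv_{jk}=v_j-v_{j-1},\qquad\|v_{jk}\|_2\le C\epsilon_k2^{-j\sigma},\qquad\|v_{jk}\|_\infty\le C\epsilon_k .$$
Thus $\tilde f=uv_{j_1}$, and assertion 1 follows from (4.6) because $\sigma\ge\beta_1$. The bound $C\epsilon_k2^{-j\sigma}$ in assertion 2 follows because $u$ is bounded.

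Since $v_{jk}\in V_j$ and $\sigma\ge\beta_1$, we also have $\|v_{jk}\|_{\beta_1}\le C\epsilon_k$. This gives the other bound in assertion 2 when $\gamma<\beta_1$. When $\gamma\ge\beta_1$, write $F_{jk}=f_1gv_{jk}+f_2gv_{jk}$. By (4.2), $\|f_1gv_{jk}\|_{\beta_1}\le C\epsilon_k$. Finally, $\|f_2gv_{jk}\|_2\le C\epsilon_k\rho\le C\epsilon_k2^{-l\beta_1}$ for $l\le j_1$. ∎

#### 4.2.3. Proof of Lemma 4.5

Take $C_0=8p+10$. For each $l\le j_1$, we estimate
$$E_l=\|\Pi_l\tilde f\|_2^2=\sum_{j,k,j',k'}\langle\Pi_lF_{jk},\Pi_lF_{j'k'}\rangle$$
by keeping only those terms that can be estimated accurately. Define
$$t_j=\big(\log(2^{jd}\mathcal L^3/n)\big)_+,\qquad e^\Lambda=\mathcal L^{-26}\min\big(n\rho^2,\ n^2\rho^{4+d/\beta_1}\big).$$
If $s\ge r$, then $\Lambda\ge c\mathcal L$, because $r<1/2$ and $r(4+d/\beta_1)<2$. If $s<r$, then $\Lambda\ge\theta\mathcal L-C\sqrt{\mathcal L}$, because $1-2s-\theta=2s+\sigma/\beta_1-1>0$.

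Keep the term indexed by $(j,k,j',k')$ when
$$k+k'\le\mathcal L^2\qquad\text{and}\qquad(k+k'+2p)\,t_{\max(j,j')}\le\Lambda. \tag{4.7}$$
At most $C\mathcal L^6$ indices satisfy the first condition. For each kept term, use Lemma 4.2 to estimate $\Pi_lF_{jk}$ from the first sample and $\Pi_lF_{j'k'}$ from the second. Let $\hat E_l$ be the sum of the resulting inner products.

*Variance.* For $k\le\mathcal L^2$, the estimator of $\Pi_lF_{jk}$ has covariance at most $\mathcal L^5n^{-1}e^{(k+p)t_j}I$. By Lemmas 4.3 and 4.6, each kept term has variance at most
$$C\mathcal L^{10}e^\Lambda\Big(\frac{2^{-2l\beta_1}}n+\frac{2^{ld}}{n^2}\Big)\le C\mathcal L^{-16}2^{-2l\beta_1}\rho^2 .$$
Here we used $2^{l(d+2\beta_1)}\le C\rho^{-2-d/\beta_1}$. Adding standard deviations gives $(\operatorname{Var}\hat E_l)^{1/2}\le C\mathcal L^{-2}2^{-l\beta_1}\rho$.

*Bias.* By Lemma 4.6,
$$|\langle\Pi_lF_{jk},\Pi_lF_{j'k'}\rangle|\le C\epsilon_k\epsilon_{k'}2^{-l\beta_1}2^{-\sigma\max(j,j')} .$$
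The terms with $k+k'>\mathcal L^2$ therefore contribute at most $C2^{-l\beta_1}e^{-c\mathcal L^2}$ in total.

For any other discarded term, put $q=k+k'+2p$ and $t=t_{\max(j,j')}$. Then $qt>\Lambda>0$, and
$$\epsilon_k\epsilon_{k'}2^{-\sigma\max(j,j')}\le C\mathcal L^{8p+3s}n^{-s}e^{-\lambda q-st}\le C\mathcal L^{8p+3s}n^{-s}e^{-2\sqrt{s\lambda\Lambda}} .$$
The bias of $\hat E_l$ is thus at most
$$C\,2^{-l\beta_1}\mathcal L^{8p+3s+6}\,n^{-s}e^{-2\sqrt{s\lambda\Lambda}} .$$
If $s\ge r$, the exponential is smaller than every negative power of $\mathcal L$. If $s<r$, it is at most $Ce^{-\kappa\sqrt{\mathcal L}}$, and $3s<2$. In both cases,
$$\mathbb E|\hat E_l-E_l|\le C\mathcal L^{-2}2^{-l\beta_1}\rho. \tag{4.8}$$

*The statistic.* Let
$$\hat D=\Big(\sum_{l=J_0}^{j_1}\big((\hat E_l)_+^{1/2}-M2^{-l\beta_1}\big)_+^2\Big)^{1/2}.$$
For $a>0$, the map $x\mapsto(x_+^{1/2}-a)_+$ has Lipschitz constant $1/(2a)$. By (4.1) and (4.8),
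$$\mathbb E\big|\hat D-\operatorname{dist}(\Pi_{\le j_1}\tilde f,B^{\beta_1}(M))\big|\le\sum_{l\le j_1}\frac{2^{l\beta_1}}{2M}\,\mathbb E|\hat E_l-E_l|\le C\rho .$$
Finally, $\|\Pi_{\le j_1}\tilde f-f\|_2\le\|\tilde f-f\|_2+\|f-\Pi_{\le j_1}f\|_2\le C\rho$. ∎

### 4.3. Proof of Theorem 1.3

We construct two priors, indexed by $-$ and $+$, that concentrate on the null and on the alternative respectively.

*Step 1: matching moments.* Let $\Delta$ be the distance in $C[B_L,B_U]$ from the constant $1$ to the span of $U^2,\dots,U^{m+1}$. Let $T_{m+1}$ be the Chebyshev polynomial. By its extremal property, a polynomial of degree at most $m+1$ that equals $1$ at the origin has supremum norm on $[B_L,B_U]$ at least
$$1\Big/T_{m+1}\Big(\frac{B_U+B_L}{B_U-B_L}\Big)=\frac2{\tau^{m+1}+\tau^{-m-1}} .$$
Hence $\tau^{m+1}\le\Delta\le1$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $[B_L,B_U]$ such that $|\mu|$ is a probability measure and
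$$\int d\mu=\Delta,\qquad\int U^i\,d\mu(U)=0\quad(2\le i\le m+1). \tag{4.9}$$

*Step 2: the priors.* Let $K=2^{jd}$, where $j$ is the smallest integer with $K\ge2B_U^2n^{1+\theta/m}$. Divide $[0,1]^d$ into $K$ dyadic cells. Put $\pi=c_1K^{-2s}$, where $c_1\le 1$ is a small constant.

Independently, declare each cell $Q$ *active* with probability $\pi$. In an inactive cell, set $U_Q=1$ and $\xi_Q=0$. In an active cell, draw $U_Q\sim|\mu|$ and, under the prior $\pm$, set
$$\xi_Q=\frac12\Big(1\pm\frac{d\mu}{d|\mu|}(U_Q)\Big)\in\{0,1\}.$$

Choose a $C^\infty$ function $w$, compactly supported in $(0,1)^d$, with $\int w=0$ and $w=1$ on a small cube, which we call the plateau. We require $1+(U-1)w\in[B_L,B_U]$ for all $U\in[B_L,B_U]$. This holds if $w\le1$ and the negative part of $w$ is uniformly small, which can be arranged by making the positive part narrow. Let $w_Q$ be the copy of $w$ rescaled to $Q$, with the same height, and put
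$$g=1+\sum_Q(U_Q-1)w_Q .$$
Then $B_L\le g\le B_U$, and every cell has probability exactly $1/K$.

Let $l$ be the smallest integer with $2^{l\beta_1}\ge C_22^{j\sigma}$, where $C_2\ge1$ is a large constant, and let $L=2^{ld}$. When $C_2$ is large, so is $l-j$. The plateau of each cell then contains the pairwise disjoint supports of a set $I_Q$ of $q$ wavelets of level $l$, where $cL/K\le q\le L/K$ and $c$ does not depend on $C_2$.

Let $f_0=\min(1/2,M2^{-J_0\beta_1})$. With independent Rademacher signs $\eta_\psi$, put
$$f=f_0+\sum_Q\xi_Qh_Q,\qquad h_Q=\frac\delta{\sqrt L}\sum_{\psi\in I_Q}\eta_\psi\psi,\qquad\delta^2=\frac{2M^22^{-2l\beta_1}L}{qK\pi}.$$
We have $\|h_Q\|_\infty\le C\delta$ and $\delta^2\le C/(c_1C_2^2)$. Once $c_1$ is fixed, we take $C_2$ so large that $0<f<1$ and $\delta^2\le f_0(1-f_0)$.

*Step 3: the priors concentrate on the hypotheses.* Since $s<1/2$ and $m=O(\sqrt{\log n})$, we have $K\pi\Delta^2\to\infty$. With probability tending to one, at most $2K\pi$ cells are active. On this event, $\|g-1\|_2\le C\sqrt\pi$ and $|g-1|_S\le C2^{jS}\sqrt\pi$. Lemma 4.1 then gives $\|\Pi_i(g-1)\|_2\le C\sqrt\pi\min(1,2^{(j-i)S})$ for every level $i$, so
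$$\|g\|_\gamma\le\|1\|_\gamma+C2^{j\gamma}\sqrt\pi\le\|1\|_\gamma+C\sqrt{c_1}.$$
We fix $c_1$ so that this is at most $M'$.

The variable $N_1=\sum_Q\xi_Q$ is binomial with parameters $K$ and $\pi(1\pm\Delta)/2$. Also
$$\|\Pi_lf\|_2^2=M^22^{-2l\beta_1}\,\frac{2N_1}{K\pi}.$$
By Chebyshev's inequality, $2N_1/(K\pi)$ is within $\Delta/2$ of $1\pm\Delta$ with probability tending to one. On this event, $f\in B^{\beta_1}(M)$ under the prior $-$. Under the prior $+$,
$$(1+\Delta/5)M2^{-l\beta_1}\le\|\Pi_lf\|_2\le2M2^{-l\beta_1}\le M2^{-l\beta_2}.$$
In that case $f\in B^{\beta_2}(M)$ and
$$\operatorname{dist}\big(f,B^{\beta_1}(M_m)\big)\ge\tfrac1{10}\tau^{m+1}M2^{-l\beta_1}\ge c\,\tau^mK^{-s}\ge c\,\tau^mn^{-s(1+\theta/m)} .$$

*Step 4: one cell.* Let $\mathbb P_\pm$ be the two mixture laws of the sample. The assignment of observations to cells has the same law for every parameter value. Given this assignment, the data in different cells are independent under $\mathbb P_\pm$.

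Consider a cell $Q$ with $N$ observations. Take as reference measure the law under which they are independent, each $\mathbf x_i$ is uniform on $Q$, and each $y_i$ is an independent Bernoulli$(f_0)$ variable. Write $\mathbb E_*$ for expectation under this law. Put
$$\zeta_i=\frac{y_i-f_0}{f_0(1-f_0)},\qquad R=\mathbb E_\eta\prod_{i=1}^N\big(1+\zeta_ih_Q(\mathbf x_i)\big)-1 .$$
Given $(U_Q,\xi_Q)$, the density of the data in the cell is $(1+\xi_QR)\prod_ig(\mathbf x_i)$. The law of $U_Q$ is the same under both priors. So the mixture densities $p_\pm$ satisfy
$$p_+-p_-=\pi R\int\prod_{i=1}^N\big(1+(U-1)w_Q(\mathbf x_i)\big)\,d\mu(U). \tag{4.10}$$

Now $R=0$ unless two of the $\mathbf x_i$ lie in the support of the same wavelet of $I_Q$. In that event both lie on the plateau, so the product in (4.10) is $U^2$ times a polynomial of degree at most $N-2$. By (4.9),
$$p_+=p_-\qquad\text{whenever }N\le m+1 .$$

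For larger $N$, we have $|p_+-p_-|\le\pi B_U^N|R|$ and $p_-\ge1-\pi\ge1/2$. Let $\eta'$ be an independent copy of the signs. Since $\mathbb E_*R=0$,
$$\mathbb E_*R^2=\mathbb E(1+Z)^N-1,\qquad Z=\frac{\delta^2K}{f_0(1-f_0)L}\sum_{\psi\in I_Q}\eta_\psi\eta'_\psi. \tag{4.11}$$
Here $|Z|\le1$, $\mathbb EZ=0$ and $\mathbb EZ^2\le K/L$. The binomial theorem gives $\mathbb E_*R^2\le2^NK/L$. The squared Hellinger distance in the cell is therefore at most
$$\mathbb E_*\frac{(p_+-p_-)^2}{p_-}\le2\pi^2\frac KL(2B_U^2)^N\,1\{N\ge m+2\}.$$

*Step 5: all cells.* A given cell contains exactly $N$ observations with probability at most $(n/K)^N/N!$. Put $x=2B_U^2n/K\le n^{-\theta/m}$. The squared Hellinger distance $H^2$ is subadditive over products, so
$$H^2(\mathbb P_+,\mathbb P_-)\le\frac{2\pi^2K^2}L\sum_{N\ge m+2}\frac{x^N}{N!}\le C\,\frac{\pi^2n^2}L\,x^m .$$
Since $L\ge K^{\sigma/\beta_1}$, we have $\pi^2/L\le K^{\theta-2}$. Hence
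$$H^2(\mathbb P_+,\mathbb P_-)\le C(n/K)^{2-\theta}\longrightarrow0 .$$
Together with Step 3, this shows that every test has risk at least $1-o(1)$. ∎

### 4.4. Proof of the Lower Bounds in Theorem 1.1

For part 2, apply Theorem 1.3 with $m=\lceil\sqrt{s\theta\log n/\lambda}\,\rceil$. Then
$$\tau^mn^{-s\theta/m}=\exp\Big(-\lambda m-\frac{s\theta\log n}m\Big)\ge\tau e^{-\kappa\sqrt{\log n}} .$$

For part 1, we recall the classical argument. Let $g\equiv1$, $l=j_2$, $L=2^{ld}$ and $\delta=c_22^{-l\beta_2}$, with $c_2$ small. Put $f=f_0+\delta L^{-1/2}\sum_\psi\eta_\psi\psi$, where the sum runs over $\asymp L$ wavelets of level $l$ with disjoint supports. Then $f\in B^{\beta_2}(M)$. Since $2^{-l\beta_1}=o(\delta)$, its distance from $B^{\beta_1}(M)$ is at least $c\delta\asymp n^{-r}$.

Repeat the computation (4.11) with $K=1$ and $N=n$, and use $1+Z\le e^Z$. The chi-square divergence of this mixture from the law with $f\equiv f_0$ is at most
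$$\exp(Cn^2\delta^4/L)-1\le\exp(Cc_2^4)-1 .$$
For small $c_2$, every test therefore has risk greater than $\alpha$. ∎

**Remark 3.** Mukherjee and Sen separate the span $V_*$ of the coarsest scaling functions from $W_{J_0}$, and add $2^{J_0\beta}\|\Pi_{V_*}h\|_2$ to the supremum in the norm. Theorem 1.1 also holds for these balls when $M>2^{J_0\beta_1}$.

For the lower bounds, take $f_0=1/2$ and use the radius $M-2^{J_0\beta_1}/2$ in the construction. For the upper bounds, note that $M_f=M-2^{J_0\beta_1}\|\Pi_{V_*}f\|_2$ is Lipschitz in $f$ and bounded away from zero for $0\le f\le1$. The distance to the null ball is therefore comparable to the quantity in (4.1) with $M_f$ in place of $M$. It suffices to replace $M$ in $\hat D$ by an estimate of $M_f$ with expected error $O(\rho)$. To obtain one, sum the estimators of $\Pi_{V_*}F_{jk}$ over $k\le\mathcal L^2$ and $(k+p)t_j\le\Lambda$. The variance and bias bounds of Section 4.2.3 apply with one factor in place of two.

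## Appendix: Proofs of the U-Statistic Lemmas

### A.1. Proof of Lemma 4.2

Let $Z=(Z_a)$ be a vector of bounded functions of one observation, with mean $\mu$. Estimate the monomial $\mu_{a_1}\cdots\mu_{a_i}$ by
$$n_0^{-i}\sum Z_{a_1}(o_1)\cdots Z_{a_i}(o_i),$$
where the sum runs over ordered tuples of distinct points of the Poisson sample. Extending linearly gives an estimator $\hat R$ for every polynomial $R$. Then
$$\mathbb E\hat R=R(\mu),\qquad\operatorname{Var}\hat R=\sum_{i\ge1}\frac1{i!\,n_0^i}\,\mathbb E\big(D^iR(\mu)[Z^{(1)},\dots,Z^{(i)}]\big)^2, \tag{A.1}$$
where the $Z^{(i)}$ are independent copies of $Z$.

This is a case of the Poisson chaos isometry (Last and Penrose, 2011), and it can be checked directly. The estimator corresponding to $e^{t\cdot\mu}$ is $\hat R_t=\prod_o(1+t\cdot Z(o)/n_0)$. The generating functional of the Poisson process gives
$$\mathbb E\hat R_t\hat R_{t'}=\exp\big((t+t')\cdot\mu+n_0^{-1}\mathbb E[(t\cdot Z)(t'\cdot Z)]\big).$$
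Comparing Taylor coefficients in $t$ and $t'$ yields (A.1).

Put $K=2^{jd}$. Suppose that $Z$ has at most $C$ coordinates, each with $\mathbb EZ_a^2\le CK$. Suppose also that $\deg R\le k+1$ and that $|R|\le C$ on the polydisc of radius $c$ about $\mu$. By Cauchy's estimate, each partial derivative of order $i$ at $\mu$ is at most $C\,i!\,c^{-i}$ in absolute value. So (A.1) gives
$$\operatorname{Var}\hat R\le C\sum_{i=1}^{k+1}i!\Big(\frac{CK}n\Big)^i\le C(k+1)^2\frac Kn\max\Big\{1,\frac{C(k+1)K}n\Big\}^k. \tag{A.2}$$

Now $\langle a_\nu,h\rangle$ is a sum of boundedly many terms $R(\mu)\int\chi hu$. The integral is known if $u=1$. Otherwise it is the mean of $\chi(\mathbf x)h(\mathbf x)$ or of $y\chi(\mathbf x)h(\mathbf x)$, which we append to $Z$ as one more coordinate. The resulting estimator $\hat a_\nu(h)$ is unbiased and linear in $h$.

By homogeneity, assume $\|h\|^2_{L^2(Q_\nu)}=K$. Then $|\int\chi hu|\le C$. The appended coordinate has second moment at most $CK$, as do the functions defining the local moments. Thus (A.2) applies, and it gives the asserted bound for a single $\nu$.

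Finally, $\hat a_\nu(h_\nu)$ depends only on the sample points within distance $C2^{-j}$ of $Q_\nu$. It is therefore independent of all but boundedly many of the other summands. The variance of the sum is at most $C$ times the sum of the variances. ∎

### A.2. Proof of Lemma 4.3

The error $X=\langle\hat a,\hat a'\rangle-\langle a,a'\rangle$ is the sum of the uncorrelated centered terms
$$\langle\hat a-a,a'\rangle,\qquad\langle a,\hat a'-a'\rangle,\qquad\langle\hat a-a,\hat a'-a'\rangle .$$
The variance of the last term is the trace of the product of the two covariance matrices. This proves the first claim.

For the second claim, put $b=N^{1/4}\mathsf v^{1/2}$, so that $\mathbb E|X|\le\sqrt2\,b|a|+b^2$. We have
$$\big|\langle\hat a,\hat a'\rangle_+^{1/2}-|a|\big|\le\min\big(|X|/|a|,\ |X|^{1/2}\big).$$
Use the first bound if $|a|\ge b$. Otherwise use the second, together with Jensen's inequality. ∎
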